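# Polynomial complexity up to the boundary for the multi-objective Bregman proximal gradient method on semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fukuda and Yamashita proposed a multi-objective proximal gradient method with Bregman distance for composite problems with relatively smooth parts. With an entropic kernel, its steps can be very short at points that are far from Pareto stationary. The usual descent argument therefore does not bound a kernel-independent measure of stationarity.

We consider non-convex semialgebraic problems on a polytope, with Lipschitz convex nonsmooth parts and kernels of Shannon or Tsallis type. We prove that the whole sequence converges to a Pareto stationary point, possibly on the boundary. We also prove that the Frank–Wolfe gap falls below $\varepsilon\le 1/2$ within $(1+R)\varepsilon^{-\beta}$ iterations. Here $R$ is the Bregman radius of the polytope around the starting point, and $\beta$ depends only on the problem, the kernel and the stepsize range. The exponent must grow with the dimension: a fixed problem with two quadratic objectives in $\mathbf R^n$ forces $\beta\ge(n-2)/2$. Finally, adding a small logarithmic barrier to the subproblem gives $O(1/\varepsilon)$ iterations in every dimension, with a problem-dependent constant.

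**Keywords:** multi-objective optimization, Bregman distance, relative smoothness, semialgebraic function, iteration complexity.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i, \tag{1}$$

where each $f_i$ is continuously differentiable, possibly non-convex, and each $g_i$ is closed, proper and convex.

The proximal gradient method for (1) was introduced in [2] and its rates were analyzed in [3]. Chen, Fukuda and Yamashita [1] replaced its quadratic term by a Bregman distance and assumed only relative smoothness [4, 5]. For non-convex problems they state that accumulation points are Pareto stationary [1, Theorem 4.1], and that a Euclidean merit function $w_1$ satisfies $\min_{j<k}w_1(x^j)=O(1/k)$ [1, Theorem 4.2]. Both proofs identify the optimal value of the Bregman subproblem with that of the Euclidean one. The first also places the accumulation point where the kernel is differentiable. For a related method, Chen, Tang and Yang [6] prove stationarity of interior accumulation points, and of boundary ones when the kernel has a Lipschitz gradient.

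The boundary is a real obstacle even for $m=1$. Chen, Li and So [7] showed that Bregman methods started close to a spurious stationary point can stay there arbitrarily long. Recently, Chen and So [8] and Chen, Fan and So [9] proved convergence of the iterates for one subanalytic objective and entropy-type kernels. Their results are asymptotic. We know of no bound, even for $m=1$, on the number of iterations that the entropic method needs to reach an approximately stationary point of a general non-convex semialgebraic problem.

We prove such a bound for any number of objectives. Assume that the feasible set is a polytope, the $g_i$ are Lipschitz on it, the data are semialgebraic, and the kernel is of Shannon or Tsallis type (Assumptions 3.1 and 3.2). No Lipschitz continuity of $\nabla f_i$ is required. Let $w_0\ge w_1$ be the Frank–Wolfe gap. Our results are as follows.

- The iterates have finite length and converge to a Pareto stationary point, including on the boundary (Theorem 4.1).
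- Some $k\le(1+R)\varepsilon^{-\beta}$ satisfies $w_0(x^k)\le\varepsilon$, where $\varepsilon\le1/2$ and $\beta$ does not depend on the starting point. This is the main result (Theorem 4.2).
- On a fixed quadratic problem, with starting points in a fixed compact subset of the interior, the worst case of $\min_{j\le k}w_1(x^j)$ is at least of order $k^{-2/(n-2)}$ (Theorem 4.3). Thus [1, Theorem 4.2] fails for the entropy when $n\ge5$, and no dimension-free exponent can replace it.
- With a barrier term in the subproblem, only $O(1/\varepsilon)$ iterates have $w_0\ge\varepsilon$ (Theorem 4.4). This gives the order claimed in [1], for the larger measure $w_0$.

For one objective, uniform estimates of this kind are usually derived from the Kurdyka–Łojasiewicz inequality [10] and the finiteness of the set of critical values; see Josz [11]. Pareto critical values can form a continuum, so we bound the length of chains of nearly critical values instead.

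Section 2 contains notation and three geometric lemmas. Section 3 describes the method and estimates a single step. Section 4 proves convergence and the complexity bounds, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. The relations $\le$ and $<$ between vectors are componentwise. The Bregman distance of a convex function $\omega$ is
$$B_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle.$$

Let $C=\bigcap_i\operatorname{dom}g_i$. For $x,y\in C$ and $\ell\ge0$, put

$$\psi_x(y)=\max_i\{\langle\nabla f_i(x),y-x\rangle+g_i(y)-g_i(x)\},\qquad w_\ell(x)=\sup_{y\in C}\Big\{-\psi_x(y)-\frac\ell2\|y-x\|^2\Big\}.$$

Then $0\le w_1\le w_0$. A point $x\in C$ is Pareto stationary if $\max_iF_i'(x;d)\ge0$ for all $d$. By convexity of the $g_i$, this is equivalent to $w_0(x)=0$.

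"Definable" refers to an o-minimal structure on the real field. We need only the semialgebraic structure and its expansion by $\exp$ [12]. We use the monotonicity theorem, uniform finiteness, $C^1$ cell decomposition and definable choice [13]. We also use the Tarski–Seidenberg transfer principle and the Hölder continuity of continuous semialgebraic functions on compact sets [14].

An *arc* is a definable $C^1$ map on an open interval. It is *increasing* if all its components have positive derivative. A *chain* is a set totally ordered by $<$. The next lemma is related in spirit to the monotone cells of [15].

**Lemma 2.1.** *For every definable family $(E_a)$ of subsets of $\mathbf R^d$ there is $N$ such that, if $E_a$ contains no increasing arc, then its chains have at most $N$ points.*

*Proof.* We use induction on $d$. For $d=1$, such a set is finite and uniform finiteness applies. Let $d>1$. By cell decomposition we may assume that each nonempty $E_a$ is a $C^1$ cell.

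Suppose that $E_a$ has no increasing arc. Then no tangent space contains a positive vector, so by Gordan's theorem every point has a nonzero normal $\lambda\ge0$. Let $E_a^0$ be the set of points having a normal $\lambda>0$. For $1\le i\le d$, let $E_a^i$ be the set of points having a nonzero normal $\lambda\ge0$ with $\lambda_i=0$. These sets form definable families and cover $E_a$.

For $i\ge1$, delete the $i$th coordinate from $E_a^i$. An increasing arc in the image would lift, on a subinterval, to an arc whose tangent is not orthogonal to $\lambda$. So there is none, and the induction hypothesis bounds the chains in $E_a^i$.

It remains to treat $E_a^0$. For a nonempty proper subset $J\subset\{1,\dots,d\}$, write $p<_Jp'$ if $p_i=p_i'$ for $i\in J$ and $p_i<p_i'$ otherwise. No nonzero tangent vector at a point of $E_a^0$ is nonnegative. Hence the slices of $E_a^0$ obtained by fixing the coordinates in $J$ have no increasing arc in the other coordinates. By induction, all $<_J$-chains in $E_a^0$ have at most $N'$ points, with $N'$ independent of $a$.

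Label $p\in E_a^0$ by recording, for each $J$, the largest size, at most $N'$, of a $<_J$-chain in $E_a^0$ ending at $p$. The labels are finitely many and definable in $(a,p)$. Cell decomposition splits $E_a^0$ into a uniformly bounded number of connected sets $S$ with constant label.

Fix $p\in S$. Since the label is constant, no $p'\in S\setminus\{p\}$ has $p'-p$ on the boundary of $\mathbf R^d_+$. Also, no $p'\ne p$ in $E_a$ close to $p$ satisfies $p'\ge p$, because a limit of normalized differences would be a nonzero nonnegative tangent vector. Thus $\{p'\in S:p'>p\}$ is open and closed in $S$. It omits $p$, so it is empty. A chain therefore meets each $S$ at most once. □

**Definition 2.1.** A *controlled system* is a definable set $Z$ with definable maps $V:Z\to\mathbf R^m$, $e:Z\to[0,\infty)$ and $h:Z\to\mathbf R^d$, where $h$ is bounded, such that along every arc in $Z$

$$\min_iV_i'\le e\,\|h'\|_1 \tag{2}$$

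holds except at finitely many parameter values.

**Lemma 2.2.** *For every definable family of controlled systems there is $N_0\ge1$ such that no member contains points $z_0,\dots,z_{N_0}$ satisfying, for some $\rho>0$ and $\eta_0\ge\dots\ge\eta_{N_0}>0$,*

$$e(z_j)\le\eta_j,\qquad \|h(z_j)-h(z_0)\|_1\le\rho,\qquad V(z_j)-V(z_{j+1})>2\rho\eta_j\mathbf 1\quad(j<N_0).$$

*Proof.* Given $\rho$ and $\bar h$, consider the pairs $(z,\eta)$ with $e(z)\le\eta$ and $\|h(z)-\bar h\|_1\le\rho$. Map such a pair to the vector with components $\eta$ and

$$W_{i,\sigma}=V_i(z)-\eta\big(\rho+\langle\sigma,h(z)-\bar h\rangle\big),\qquad 1\le i\le m,\quad\sigma\in\{\pm1\}^d.$$

The factor multiplying $\eta$ lies in $[0,2\rho]$. An increasing arc in the image would lift, on a subinterval, to an arc with $\eta'>0$ and $V_i'>\eta\langle\sigma,h'\rangle$ for all $i$ and $\sigma$. This contradicts (2). By Lemma 2.1, chains in the image have at most $N_0$ points, uniformly in all parameters.

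Given points as in the statement, increase the $\eta_j$ slightly so that they decrease strictly. With $\bar h=h(z_0)$, the images form a chain of $N_0+1$ points, a contradiction. □

The next lemma removes the condition on $h$ when the scales $\eta_j$ are far apart. It uses the following fact on henselian valued fields of residue characteristic zero [16, Section 5], specialized to the real closed case.

**Fact.** *Let $\mathbb K$ be a real closed field with a proper convex valuation ring $\mathcal O$, residue field $\mathbb F$ and value group $\Gamma$. Every subset of $\mathbb F^a\times\Gamma^b$ definable with parameters in $(\mathbb K,\mathcal O)$ is a finite union of products $X\times Y$, with $X$ semialgebraic over the real closed field $\mathbb F$.*

**Lemma 2.3.** *For every semialgebraic controlled system there are integers $N,K\ge1$ such that no points $z_1,\dots,z_N$, numbers $\eta_j>0$ and $\delta\in(0,1/2]$ satisfy $e(z_j)\le\eta_j$ for all $j$ and*

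$$\eta_{j+1}\le\delta^K\eta_j,\qquad V(z_j)-V(z_{j+1})\ge\delta\eta_j\mathbf 1\qquad(j<N).$$

*Proof.* Suppose that such a configuration exists for each $N=K=1,2,\dots$. Pass to a nonprincipal ultrapower $\mathbb K$ of $\mathbf R$, and let $\delta\in\mathbb K$ be the class of the corresponding values of $\delta$. Set
$$\mathcal O=\{a\in\mathbb K:|a|\le\delta^{-p}\text{ for some }p\in\mathbf N\}.$$
Denote the valuation by $\operatorname{val}$ and the residue map by $\operatorname{res}$. Write $a\gg b$ if $|b|\le\delta^p|a|$ for all $p\in\mathbf N$, and $a\asymp b$ if $a/b$ is a unit of $\mathcal O$. We obtain an infinite sequence $(z_j,\eta_j)$ over $\mathbb K$ with

$$e(z_j)\le\eta_j,\qquad\eta_j\gg\eta_l,\qquad V(z_j)-V(z_l)\ge\delta\eta_j\mathbf 1\qquad(j<l).$$

In particular $\mathcal O\neq\mathbb K$.

By Ramsey's theorem, after passing to a subsequence, the indices $i$ split into three sets $I_1,I_2,I_3$. On these sets, respectively, $V_i(z_j)-V_i(z_l)$ is $\gg$, $\ll$ or $\asymp$ the difference $V_i(z_l)-V_i(z_t)$ for all $j<l<t$.

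- For $i\in I_1$, put $d_j=V_i(z_j)-V_i(z_{j+1})$. Any finite number of the conditions $d_j\le V_i(z_j)-c\le2d_j$ hold for $c=V_i(z_t)$ with $t$ large. Since $\mathbb K$ is countably saturated, some $c_i$ satisfies all of them. Thus $V_i(z_j)-c_i\ge\delta\eta_j$ and $V_i(z_j)-c_i\gg V_i(z_{j+1})-c_i$.
- For $i\in I_2$, put $c_i=V_i(z_1)$. For $j\ge2$ we have $c_i-V_i(z_j)\ge\delta\eta_j$ and $c_i-V_i(z_{j+1})\gg c_i-V_i(z_j)$.
- For $i\in I_3$, all differences $V_i(z_j)-V_i(z_l)$ with $j<l$ are $\asymp\sigma_i:=V_i(z_1)-V_i(z_2)$. Put $t_i(z)=(V_i(z)-V_i(z_1))/\sigma_i$. The elements $t_i(z_j)$ lie in $\mathcal O$ and have strictly decreasing residues. Moreover, $\sigma_i\gg\eta_j$ for $j\ge2$.

Let $\widetilde Z$ be the set of pairs $(z,\eta)$ with $\eta>0$, $e(z)\le\eta$ and

$$V_i(z)-c_i\ge\delta\eta\ \ (i\in I_1),\qquad c_i-V_i(z)\ge\delta\eta\ \ (i\in I_2),\qquad t_i(z)\in\mathcal O\ \ (i\in I_3).$$

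It contains $(z_j,\eta_j)$ for $j\ge2$. Define on it

$$\pi(z,\eta)=\Big(\operatorname{res}h(z),(\operatorname{res}t_i(z))_{i\in I_3}\ ;\ \operatorname{val}\eta,(\operatorname{val}(V_i(z)-c_i))_{i\in I_1\cup I_2}\Big).$$

By the Fact, infinitely many of the points $\pi(z_j,\eta_j)=(\xi_j;\gamma_j)$ lie in one product $X\times Y\subset\pi(\widetilde Z)$. Choose $N_0+1$ of their indices, $2\le j_0<\dots<j_{N_0}$, with $N_0$ from Lemma 2.2.

We claim that $X$ contains points $\xi_0',\dots,\xi_{N_0}'$ whose $I_3$-coordinates all decrease strictly, and whose $h$-parts are at mutual $\ell_1$-distance less than $\operatorname{res}(\delta/8)>0$. If $I_3$ is empty, repeat one point. Otherwise, the projection of $X$ onto the $I_3$-coordinates contains an infinite chain. Over $\mathbf R$, Lemma 2.1 shows that a sufficiently long chain in such a projection yields an increasing arc. A continuous lift of part of this arc supplies the required points, for any positive tolerance. For the family of all sets defined by a fixed formula, this implication is a first-order statement. It therefore holds over $\mathbb F$, which proves the claim.

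Choose $(z_l',\eta_l')\in\widetilde Z$ with $\pi(z_l',\eta_l')=(\xi_l';\gamma_{j_l})$. Then $\eta_l'\gg\eta_{l+1}'$ and $\|h(z_l')-h(z_0')\|_1<\delta/8$. The difference $V_i(z_l')-V_i(z_{l+1}')$ is

- at least $\frac12(V_i(z_l')-c_i)$ for $i\in I_1$;
- at least $c_i-V_i(z_l')$ for $i\in I_2$;
- positive and $\asymp\sigma_i\gg\eta_l'$ for $i\in I_3$.

In each case it is at least $\delta\eta_l'/2$. This contradicts Lemma 2.2 with $\rho=\delta/8$, since the conclusion of that lemma remains true in the ultrapower. □

## 3 The multi-objective proximal gradient method with Bregman distance

The following assumption is in force from now on.

**Assumption 3.1.**

- The set $C$ is a polytope. Each $g_i$ is Lipschitz on $C$, and each $f_i$ is $C^1$ on an open set containing $C$.
- The kernel is $1$-strongly convex on $C$ and has the form
$$\omega(x)=\omega_0(x)+\sum_{j=1}^r\theta_j(s_j(x)).$$
Here $\omega_0:\mathbf R^n\to\mathbf R$ is convex and differentiable, with $\nabla\omega_0$ Lipschitz on $C$. Each $s_j$ is affine, has gradient $a_j$, and is nonnegative on $C$. Each $\theta_j$ is continuous on $[0,\infty)$ and satisfies $\theta_j''(t)=t^{-p_j}$ for $t>0$, with $p_j\in[1,2)$ rational.
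- The set $C^\circ=\{x\in C:s_j(x)>0\text{ for all }j\}$ is nonempty, and for some $L>0$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+LB_\omega(y,x)\qquad(x,y\in C^\circ,\ 1\le i\le m).$$

The case $p_j=1$ is the Shannon entropy and $p_j>1$ gives Tsallis entropies. Both kernels used as examples in [1] have this form, as does the Fermi–Dirac entropy. The second assumption will be invoked explicitly.

**Assumption 3.2.** The functions $f_i$ and $g_i$ are semialgebraic.

Let $b(x)=-\sum_j\log s_j(x)$ and $\mu\in[0,1]$. Given $x^k\in C^\circ$ and $L_k>0$, define

$$\phi_k(y)=\psi_{x^k}(y)+\mu\big(b(y)-b(x^k)\big)+L_kB_\omega(y,x^k),$$

$$x^{k+1}=\operatorname*{argmin}_{y\in C}\phi_k(y),\qquad v_k=-\phi_k(x^{k+1}). \tag{3}$$

For $\mu=0$ the barrier term is omitted, and (3) is the iteration of [1].

**Proposition 3.1.** *The point $x^{k+1}$ is well defined and lies in $C^\circ$. For all $y\in C^\circ$, and for all $y\in C$ if $\mu=0$,*

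$$\phi_k(y)\ge-v_k+L_kB_\omega(y,x^{k+1})+\mu B_b(y,x^{k+1}). \tag{4}$$

*Proof.* The function $\phi_k$ is lower semicontinuous and strictly convex on its domain in the compact set $C$, so it has a unique minimizer. At a point of $C\setminus C^\circ$, it is infinite if $\mu>0$. If $\mu=0$, its directional derivative there toward $x^k$ is $-\infty$, because $\theta_j'(0+)=-\infty$. Hence $x^{k+1}\in C^\circ$. Since $\phi_k-(L_k\omega+\mu b)$ is convex, (4) is the three-point inequality of [17]. □

### 3.1 Constant stepsize and backtracking procedure

Fix $0<L_{\min}\le L_{\max}$. We allow any choice of $L_k\in[L_{\min},L_{\max}]$ such that

$$f_i(x^{k+1})\le f_i(x^k)+\langle\nabla f_i(x^k),x^{k+1}-x^k\rangle+L_kB_\omega(x^{k+1},x^k)\quad\text{for all }i. \tag{5}$$

A constant $L_k=\bar L\ge L$ qualifies. So does backtracking, which starts from $L_{-1}>0$ and multiplies the previous value by $\zeta>1$ until (5) holds. In that case $L_{-1}\le L_k\le\max\{L_{-1},\zeta L\}$. The Euclidean test used in [1] implies (5), so it is covered on any bounded range of $L_k$.

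**Algorithm 3.1.** *Multi-objective Bregman proximal gradient method with barrier parameter $\mu$*

*Step 1.* Choose $\mu\in[0,1]$ and $x^0\in C^\circ$, and set $k=0$.

*Step 2.* Find $L_k\in[L_{\min},L_{\max}]$ and $x^{k+1}$ satisfying (3) and (5).

*Step 3.* Increase $k$ by one and return to Step 2.

Put $g_i^\mu=g_i+\mu b$ and $F_i^\mu=f_i+g_i^\mu$. Taking $y=x^k$ in (4), and using (5), gives

$$v_k\ge L_kB_\omega(x^k,x^{k+1})+\mu B_b(x^k,x^{k+1})\ge\frac{L_{\min}}2\|x^{k+1}-x^k\|^2, \tag{6}$$

$$F^\mu(x^{k+1})\le F^\mu(x^k)-v_k\mathbf 1,\qquad\sum_kv_k\le\Delta+\mu b_0, \tag{7}$$

where $\Delta=\max_CF_1-\min_CF_1$ and $b_0=b(x^0)-\inf_{C^\circ}b$.

Below, $c,c_1,c_2,\dots$ denote positive constants depending only on $f$, $g$, $\omega$, $L_{\min}$ and $L_{\max}$. They do not depend on $x^0$, $\mu$ or $k$. The value of $c$ may change from line to line.

### 3.2 Estimates for one step

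Call step $k$ *regular* if $\mu=0$ or $v_k\le\mu$. A ratio bound like the next one appears in [8] for one smooth objective. Our proof uses conformal decompositions [18].

**Lemma 3.1.** *There is a constant $\kappa\ge1$ such that $\kappa^{-1}\le s_j(x^{k+1})/s_j(x^k)\le\kappa$ for every $j$ and every regular step.*

*Proof.* Write $x=x^k$, $y=x^{k+1}$ and $d=y-x$. If $\mu>0$, then (6) gives $B_b(x,y)\le1$. Thus $t=s_j(x)/s_j(y)$ satisfies $t-1-\log t\le1$, which bounds $t$ above and away from zero.

Let $\mu=0$. Let $\mathcal A$ consist of the $a_j$, the coordinate vectors, and the normals in a fixed description of $C$ by linear inequalities. Consider the vectors $u$ such that, for every $a\in\mathcal A$, the number $\langle a,u\rangle$ is zero or has the sign of $\langle a,d\rangle$. They form a pointed polyhedral cone containing $d$, and only finitely many such cones occur.

If $\langle a_j,d\rangle\ne0$, some unit extreme vector $u$ of this cone has $\langle a_j,u\rangle\ne0$. As $u$ comes from a fixed finite set, $|\langle a_j,u\rangle|$ is bounded away from zero.

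We have $y-tu\in C$ for small $t>0$. Indeed, if a constraint normal $a$ has $\langle a,u\rangle<0$, then $\langle a,y\rangle<\langle a,x\rangle$, so that constraint is slack at $y$. The functions $\psi_x$ are uniformly Lipschitz on $C$, so optimality of $y$ gives $\langle\nabla\omega(y)-\nabla\omega(x),u\rangle\le c$. Since $\nabla\omega_0$ is bounded on $C$,

$$\sum_l\big(\theta_l'(s_l(y))-\theta_l'(s_l(x))\big)\langle a_l,u\rangle\le c.$$

Every term is nonnegative, so $|\theta_j'(s_j(y))-\theta_j'(s_j(x))|\le c$. Finally, $t\theta_j''(t)$ is bounded away from zero on bounded intervals. Hence $|\log(s_j(y)/s_j(x))|\le c$. □

For $y\in C^\circ$ define the local norm $\|u\|_y=\|u\|+\sum_js_j(y)^{-p_j/2}|\langle a_j,u\rangle|$. Let $Z_\mu$ be the set of triples $z=(x,y,e)\in C^\circ\times C^\circ\times[0,\infty)$ such that $\|y-x\|\le e$ and

$$\max_i\{\langle\nabla f_i(x),u-y\rangle+g_i^\mu(u)-g_i^\mu(y)\}\ge-e\|u-y\|_y\qquad(u\in C^\circ). \tag{8}$$

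On $Z_\mu$ put $e(z)=e$ and

$$V_i(z)=f_i(x)+\langle\nabla f_i(x),y-x\rangle+g_i^\mu(y),$$

$$h(z)=\Big(\nabla f_1(x),\dots,\nabla f_m(x),\ y,\ \Big(\tfrac{s_j(y)^{1-p_j/2}}{1-p_j/2}\Big)_{j}\Big).$$

**Lemma 3.2.** *There is $c_1$ such that $z^k=(x^k,x^{k+1},c_1\sqrt{v_k})\in Z_\mu$ for every regular step. For regular steps $k<l$,*

$$V(z^k)-V(z^l)\ge\Big(\sum_{k<j<l}v_j-e(z^k)^2\Big)\mathbf 1. \tag{9}$$

*Proof.* Let $x,y,d$ be as in the previous proof. By Lemma 3.1, $\theta_j''$ is within a factor $\kappa^2$ of $s_j(y)^{-p_j}$ between $s_j(x)$ and $s_j(y)$. Together with strong convexity and (6), this gives

$$\|d\|_y^2\le cB_\omega(x,y)\le cv_k,\qquad|\langle\nabla\omega(y)-\nabla\omega(x),u\rangle|\le c\|d\|_y\|u\|_y\quad(u\in\mathbf R^n).$$

Taking $u=d$ shows that $L_kB_\omega(y,x)\le cv_k$.

Let $\chi=\psi_x+\mu b$. Optimality of $y$ gives
$$\chi(u)-\chi(y)\ge-L_k\langle\nabla\omega(y)-\nabla\omega(x),u-y\rangle.$$
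The left side is at most the maximum in (8). So, for $c_1$ large, $z^k\in Z_\mu$ and $L_kB_\omega(y,x)\le e(z^k)^2$.

By (5), $V(z^k)\ge F^\mu(x^{k+1})-e(z^k)^2\mathbf 1$. Since $\phi_l(x^{l+1})\le0$, we also have $V(z^l)\le F^\mu(x^l)$. Now (7) gives (9). □

**Lemma 3.3.** *Under Assumption 3.2, the sets $Z_\mu$, $\mu\in[0,1]$, form a definable family of controlled systems, with $h$ bounded uniformly in $\mu$. The system $Z_0$ is semialgebraic.*

*Proof.* Definability and boundedness follow from the formulas. The only function in them that is not semialgebraic is $\mu b$.

Along an arc, all the functions involved are $C^1$ except at finitely many parameter values. At the remaining values,

$$V_i'=\langle(\nabla f_i(x))',y-x\rangle+\big[\langle\nabla f_i(x),y'\rangle+(g_i^\mu(y))'\big].$$

Put $u=y(t-\tau)$ in (8), divide by $\tau$, and let $\tau\downarrow0$. This shows that the bracket is at most $e\|y'\|_y$ for some $i$. The first term is at most $e\|(\nabla f_i(x))'\|$. The sum of these two bounds is at most $e\|h'\|_1$. □

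## 4 Convergence analysis

### 4.1 Convergence to Pareto stationary points

Assumption 3.2 holds throughout this subsection.

**Lemma 4.1.** *For $0<\varepsilon<1$, at most $c_2/\varepsilon$ regular steps satisfy $\varepsilon^2<v_k\le1$. If $\mu=0$, then for every $\varepsilon>0$ at most $c_3/\varepsilon$ steps satisfy $v_k>\varepsilon^2$.*

*Proof.* Let $\rho>0$ bound the $\ell_1$-diameter of the range of $h$. For $t\in(0,1]$, list in order the regular steps with $t^2/4<v_k\le t^2$. Put $H=\lceil4(2\rho c_1+c_1^2)/t\rceil$ and retain every $(H+1)$st step of the list. By (9), consecutive retained steps $k<l$ satisfy

$$V(z^k)-V(z^l)>(Ht^2/4-c_1^2t^2)\mathbf 1\ge2\rho c_1t\,\mathbf 1.$$

Lemma 2.2, with all $\eta_j=c_1t$, shows that at most $N_0$ steps are retained. The list thus has at most $N_0(H+1)\le c/t$ entries. Summing over $t=1,\frac12,\frac14,\dots$ with $t>\varepsilon$ proves the first claim.

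The second follows with $c_3=c_2+\Delta$, because (7) allows at most $\Delta/t^2$ steps with $v_k>t^2$. □

For the rest of this subsection let $\mu=0$. Define

$$\lambda_j=\sum_{2^j\le k<2^{j+1}}\sqrt{v_k},\qquad J(\delta)=\{j\ge0:\lambda_j\ge\delta\}.$$

The next lemma says that appreciable motion occurs on only a bounded number of time scales.

**Lemma 4.2.** *There are constants $N$ and $c_4$ such that, for every run and every $\delta\in(0,1/2]$, the set $J(\delta)$ is covered by $N$ intervals, each consisting of at most $c_4\log_2(1/\delta)$ consecutive integers.*

*Proof.* Take $N,K$ from Lemma 2.3 for $Z_0$. By Lemma 4.1, for each $j\ge1$ there is $k(j)\in[2^{j-1},2^j)$ with $\sqrt{v_{k(j)}}\le4c_32^{-j}$. Hence
$$e(z^{k(j)})\le\eta_j:=A2^{-j},\qquad A=\max\{1,4c_1c_3\}.$$

Put $\tilde\delta=\delta^2/(2A)$ and

$$D=\big\lceil\max\{2,\ K\log_2(1/\tilde\delta),\ \log_2(2A^2/\delta^2)\}\big\rceil\le c_4\log_2(1/\delta).$$

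Let $j\in J(\delta)$ with $j\ge D$, and let $j'\ge j+D$. The block $[2^j,2^{j+1})$ lies strictly between $k(j)$ and $k(j')$. By the Cauchy–Schwarz inequality, the sum of $v_k$ over this block is at least $\delta^22^{-j}$. So (9) gives

$$V(z^{k(j)})-V(z^{k(j')})\ge(\delta^22^{-j}-A^24^{-j})\mathbf 1\ge\tilde\delta\eta_j\mathbf 1.$$

Also $\eta_{j'}\le\tilde\delta^K\eta_j$. By Lemma 2.3, $J(\delta)\cap[D,\infty)$ does not contain $N$ elements at mutual distance at least $D$. A greedy choice covers it by $N-1$ intervals of $D$ integers. One further interval covers $[0,D)$. □

We now show that the method cannot stay long near a non-stationary point. Put
$$R=\max_{y\in C}B_\omega(y,x^0)<\infty.$$
The lemma is a quantitative counterpart of the known fact that a convergent run has a stationary limit; see [8, Proposition 2] for $m=1$.

**Lemma 4.3.** *There are constants $\alpha\in(0,1]$, $c_5$ and $c_6>1$ with the following property. If $0<\varepsilon\le1$, $a\ge1+R$ and $w_0(x^a)>\varepsilon$, then $\|x^k-x^a\|>c_5\varepsilon^{1/\alpha}$ for some $k\in[a,c_6a/\varepsilon]$.*

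*Proof.* The map $(x,y)\mapsto\psi_x(y)$ is continuous and semialgebraic on $C\times C$. It is therefore bounded in absolute value by some $M$, and Hölder with some exponent $\alpha$. Choose $y\in C$ with $\psi_{x^a}(y)<-\varepsilon$. For a suitable $c_5$, the inequality $\|x^k-x^a\|\le c_5\varepsilon^{1/\alpha}$ implies $\psi_{x^k}(y)\le-\varepsilon/2$.

By (4), for every $k$,

$$B_\omega(y,x^{k+1})\le B_\omega(y,x^k)+\frac{\psi_{x^k}(y)+v_k}{L_k}.$$

If $\|x^k-x^a\|\le c_5\varepsilon^{1/\alpha}$ for $a\le k<a'$, summing over $0\le k<a'$ gives

$$0\le R+\frac{Ma+\Delta}{L_{\min}}-\frac{(a'-a)\varepsilon}{2L_{\max}}.$$

Since $a\ge1+R$, this forces $a'\le c_6a/\varepsilon$ for a suitable $c_6$. □

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, every sequence generated by Algorithm 3.1 with $\mu=0$ satisfies*
$$\sum_k\sqrt{v_k}<\infty,\qquad\sum_k\|x^{k+1}-x^k\|<\infty,$$
*and converges to a Pareto stationary point of (1).*

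*Proof.* By Lemma 4.2, $J(1/2)$ is finite. For $l\ge1$, at most $Nc_4(l+1)$ indices satisfy $2^{-l-1}\le\lambda_j<2^{-l}$. Hence $\sum_j\lambda_j<\infty$. By (6), the sequence has finite length and converges to some $x^*\in C$.

The function $w_0$ is continuous on $C$. If $w_0(x^*)>0$, Lemma 4.3 would apply with one fixed $\varepsilon$ to all large $a$, contradicting convergence. □

### 4.2 Convergence rate analysis

#### 4.2.1 The method without barrier

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, there are $c,\beta>0$, depending only on $f$, $g$, $\omega$, $L_{\min}$ and $L_{\max}$, such that every run of Algorithm 3.1 with $\mu=0$ has the following properties.*

*(a) For every $k\ge1$, $\ \min_{j<k}v_j\le c/k^2$.*

*(b) For every $\varepsilon\in(0,1/2]$, some $a\le(1+R)\varepsilon^{-\beta}$ satisfies $w_0(x^a)\le\varepsilon$. Consequently,*

$$\min_{j\le k}w_1(x^j)\le\min_{j\le k}w_0(x^j)\le\Big(\frac{1+R}{k}\Big)^{1/\beta}\qquad\text{for }k\ge2^\beta(1+R).$$

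*Proof.* For (a), apply Lemma 4.1 with $\varepsilon=2c_3/k$.

For (b), set

$$Q=\lceil\log_2(c_6/\varepsilon)\rceil,\qquad\delta=\min\Big\{\frac12,\ \frac{c_5\varepsilon^{1/\alpha}}{Q}\sqrt{\frac{L_{\min}}2}\Big\},\qquad D=\lceil c_4\log_2(1/\delta)\rceil.$$

Both $Q$ and $D$ are at most $c\log_2(1/\varepsilon)$.

Consider the $(N+1)Q+ND$ consecutive integers starting at $\lceil\log_2(1+R)\rceil$. Removing the intervals of Lemma 4.2 leaves at least $(N+1)Q$ integers, in at most $N+1$ blocks. So some $Q$ consecutive integers $j,\dots,j+Q-1$ in this range avoid $J(\delta)$.

Let $a=2^j\ge1+R$. By (6), for $a\le k\le2^Qa$,

$$\|x^k-x^a\|\le\sqrt{2/L_{\min}}\,Q\delta\le c_5\varepsilon^{1/\alpha}.$$

Since $2^Q\ge c_6/\varepsilon$, Lemma 4.3 gives $w_0(x^a)\le\varepsilon$. Finally,

$$a\le2(1+R)\,2^{(N+1)Q+ND}\le(1+R)\varepsilon^{-\beta}$$

for a suitable $\beta$, because $\varepsilon\le1/2$. The rate follows by taking $\varepsilon=((1+R)/k)^{1/\beta}$. □

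For comparison, the descent argument of [1], applied to the Bregman subproblem, gives $\min_{j<k}v_j\le\Delta/k$.

#### 4.2.2 A lower bound

In the following example, each slow phase drives the next coordinate toward the boundary and so lengthens the next phase. A similar compounding of delays occurs for saddle points in [19].

Let $q\ge1$, $n=q+2$ and $x=(u,y)\in\mathbf R^q\times\mathbf R^2$. Take $C=[0,1]^n$, let $g_1=g_2$ be its indicator function, and let $\omega(x)=\sum_jx_j\log x_j$. With $\tau=y_1-y_2$, define

$$f=\sum_{j=2}^qu_j(1-u_{j-1})-\tau\sum_{j=1}^qu_j,\qquad f_1=f+q\tau,\qquad f_2=f-q\tau.$$

The Hessians have norm at most $L=2+\sqrt{2q}$. Thus Assumptions 3.1 and 3.2 hold, as do the assumptions of [1].

**Theorem 4.3.** *Apply Algorithm 3.1 to this problem with $\mu=0$ and constant $L_k=\bar L\ge L$. For every integer $T\ge2^q$ there is a starting point in $[1/8,5/8]^n$ such that*

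$$\min_{k\le T}w_1(x^k)\ge\frac{T^{-2/q}}{128}.$$

*Hence the exponent in Theorem 4.2(b) satisfies $\beta\ge(n-2)/2$ for this problem. For $q=1$, the same run satisfies $\min_{k\le T}v_k\ge1/(2048\bar LT^2)$, so the order in Theorem 4.2(a) is sharp.*

*Proof.* Let $\tau=T^{-1/q}/4\le1/8$, and start from $u^0=\frac18\mathbf 1$ and $y^0=(\frac12+\tau,\frac12)$. For a feasible displacement $d$, write $d_\tau=d_{y_1}-d_{y_2}$. Then

$$\psi_x(x+d)=\langle\nabla_uf,d_u\rangle-d_\tau\sum_ju_j+q|d_\tau|\ge\langle\nabla_uf,d_u\rangle,$$

with equality if $d_y=0$. So $y$ never changes. With the conventions $u_0=1$ and $u_{q+1}=0$,

$$u_j^{k+1}=\min\{1,\ u_j^k\exp(-G_j^k/\bar L)\},\qquad G_j^k=1-u_{j-1}^k-u_{j+1}^k-\tau.$$

Let $T_j$ be the first $k$ with $u_j^k>1/2$, or $\infty$ if there is none, and put $T_0=0$. We claim that

$$u_l^k\le\tfrac18e^{-k/(4\bar L)}\qquad(j<l\le q,\ k\le T_j). \tag{10}$$

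This follows by induction on $k$. For $k<T_j$ we have $u_{l-1}^k\le1/2$ and $u_{l+1}^k\le1/8$, so $G_l^k\ge1/4$. In particular, the $T_j$ are nondecreasing in $j$, and

$$\frac1{\bar L}\sum_{k<T_j}u_{j+1}^k\le\frac{1+4\bar L}{8\bar L}\le\frac58.$$

Suppose that $T_j$ is finite. Apply (10) to $u_j$ at time $T_{j-1}$, and use $-G_j^k\le u_{j+1}^k+\tau$ afterward. This gives

$$\log\frac12<\log\frac18-\frac{T_{j-1}}{4\bar L}+\frac58+\frac{\tau T_j}{\bar L}.$$

Hence $\tau T_j\ge T_{j-1}/4+\bar L/2$, and so $T_q\ge2\bar L(4\tau)^{-q}>T$.

For $k\le T$, let $j$ be the first index with $u_j^k<1-\tau/2$. It exists because $u_q^k\le1/2$. Then $G_j^k\le-\tau/2$. Increasing $u_j$ by $\tau/2$ is feasible and shows that

$$w_1(x^k)\ge\frac{\tau^2}4-\frac{\tau^2}8=\frac{T^{-2/q}}{128}.$$

Since $R$ is bounded on $[1/8,5/8]^n$, letting $T\to\infty$ gives $\beta\ge q/2$.

If $q=1$, then $u_1^{k+1}-u_1^k\ge\tau/(8\bar L)$ for $k\le T$, and (6) gives the last assertion. □

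For $n\ge5$, this contradicts the $O(1/k)$ bound of [1, Theorem 4.2], whose constant is uniform over these starting points.

#### 4.2.3 The method with barrier

A small barrier removes the dependence of the exponent on the dimension. The idea of the next lemma comes from single-objective interior-point methods [20, 21].

**Lemma 4.4.** *Let $0<\mu\le1$. If $w_0(x^k)\ge(2r+1)\mu$, then $v_k\ge c_7\mu^2$, where $c_7\le1/4$.*

*Proof.* Let $x=x^k$ and choose $y\in C$ with $\psi_x(y)=-w_0(x)$. Put

$$\rho_j=\frac{\langle a_j,y-x\rangle}{s_j(x)}\ge-1,\qquad S=1+\sum_j|\rho_j|,\qquad x_t=x+t(y-x).$$

If $0<tS\le1/2$, then $x_t\in C^\circ$, and convexity gives $\psi_x(x_t)\le-tw_0(x)$. The negative parts of the $\rho_j$ sum to at most $r$, so

$$b(x_t)-b(x)\le-t\sum_j\rho_j+t^2\sum_j\rho_j^2\le t(2r+1-S)+t^2S^2.$$

Since $C$ is bounded and $p_j<2$, we also have $B_\omega(x_t,x)\le ct^2S^2$. Thus, for a constant $A\ge1$,

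$$\phi_k(x_t)\le-t\big(w_0(x)-(2r+1)\mu\big)-\mu tS+A(tS)^2.$$

Taking $tS=\mu/(2A)$ gives $v_k\ge\mu^2/(4A)$. □

**Theorem 4.4.** *Let $0<\varepsilon\le1$ and run Algorithm 3.1 with $\mu=\varepsilon/(2r+1)$. Under Assumption 3.1,*

$$\#\{k:w_0(x^k)\ge\varepsilon\}\le c\Big(\frac1{\varepsilon^2}+\frac{b_0}\varepsilon\Big).$$

*If Assumption 3.2 also holds, then*

$$\#\{k:w_0(x^k)\ge\varepsilon\}\le\frac c\varepsilon+b_0.$$

*Proof.* By Lemma 4.4, every index being counted has $v_k\ge c_7\mu^2$. The first bound follows from (7).

For the second, (7) allows at most $\Delta/\mu+b_0$ indices with $v_k>\mu$. The remaining indices being counted are regular and satisfy $c_7\mu^2/4<v_k\le1$. By Lemma 4.1, there are at most $2c_2/(\sqrt{c_7}\,\mu)$ of them. □

For a given large number $k$ of iterations, choosing $\varepsilon$ of order $1/k$ yields $\min_{j<k}w_0(x^j)=O(1/k)$ on semialgebraic problems. The objectives need not decrease monotonically when $\mu>0$, but (7) gives $F(x^j)\le F(x^0)+\mu b_0\mathbf 1$ for all $j$.

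## 5 Conclusion

For semialgebraic problems on a polytope, with Lipschitz nonsmooth parts and Shannon or Tsallis kernels, the method of [1] converges to a Pareto stationary point, even on the boundary. It reaches a Frank–Wolfe gap of $\varepsilon$ in polynomially many iterations. The degree of the polynomial can grow at least linearly with the dimension, while a barrier term reduces it to one.

The constants obtained from semialgebraic geometry, including $\beta$, are not explicit. It remains open to determine the best $\beta$ for a given problem, and to extend Theorem 4.2 to curved feasible sets and to the Burg entropy.
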